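# Small Groups Are Not Cheap Groups: What Does Partial Rotation Invariance Cost in Weight-Space Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Targets that describe how Adam trains a rank-$r$ LoRA adapter are invariant under signed permutations but generally not under rotations, so a rotation-invariant predictor pays an irreducible error on them. We ask whether a predictor can keep a subgroup $H$ of the rotations and avoid most of this error. For every infinite closed $H$, we determine up to an absolute constant the smallest fraction of the error that remains, over all targets with this symmetry. It is the fraction paid by one explicit target, the fourth power of the $\ell_4$ gradient norm. For connected $H$ it has order $k/r$, where $k$ is the number of directions that $H$ moves, whatever the dimension of $H$. A single circle that moves all directions in all layers costs at least $1/64$ of the full price, at any depth. The underlying result is a spectral gap that is uniform over all representations. It shows that Kac's random walk, with its plane rotations replaced by an arbitrary closed connected subgroup, has gap between $k/(64r)$ and $k/r$.

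## 1 Introduction

A meta-model that reads the weights of a neural network can be built to ignore reparameterizations of those weights. This saves data, and for kernel regression the saving grows with the dimension of the orbits (Tahmasebi & Jegelka, 2023). It can also erase the quantity to be predicted. Anonymous (2026) showed that enforcing a compact group $H$ on a target $T$ costs exactly the within-orbit variance $B_H(T)$, and sorted LoRA targets along the ladder

$$\mathrm{GL}_r\supsetneq \mathrm O(r)\supsetneq \mathrm{SP}_r\supsetneq\{I_r\},$$

where $\mathrm{SP}_r$ is the group of signed permutations. Gradient sparsity and Adam trajectories sit at the level $\mathrm{SP}_r$. In that paper's experiments, enforcing $\mathrm O(r)$ on the sparsity ratio forfeits a third of its variance.

At this level the lossless group is finite and removes no dimensions. An intermediate design suggests itself: enforce only *some* rotations, such as a torus, a unitary subgroup, or one rotation shared across layers. **How much cheaper than full rotation invariance can such a partial invariance be?**

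Monotonicity gives $B_H(T)\le B_{\mathrm O(r)}(T)$, but no lower bound. Even when $H$ and $\mathrm{SP}_r$ together generate $\mathrm O(r)$, a rough target could be almost $H$-invariant and far from rotation-invariant. Excluding this requires an estimate that is uniform in the target, the subgroup and the rank.

**Approach.** The smallest price ratio is governed by the top eigenvalue of an averaging operator. In representations of degree at most $r/3$, we bound this eigenvalue by counting repeated tensor indices. In all other representations, we show that an eigenvector with eigenvalue too close to one sees every infinitesimal rotation as a random variable of bounded kurtosis. Such a variable is nonzero with constant probability, so the eigenvector cannot be nearly fixed by a continuous subgroup.

Our contributions are as follows.

- **The price of every continuous invariance (Section 3).** One fourth moment of the entries of $H$ determines the smallest ratio $B_H/B_{\mathrm O(r)}$ up to an absolute constant. Keeping a fraction $\theta$ of the dimension of $\mathrm O(r)$ costs at least a fraction $\sqrt\theta/64$ of its price, and the square root is sharp.
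- **Arbitrary targets and many layers (Section 4).** The bound holds with the same constants for any number of adapted layers, however $H$ couples them. An averaged form holds for targets with no symmetry.
- **Random walks and finite subgroups (Section 5).** We determine, within a factor of 64, the spectral gap of the Kac walk built from any closed connected subgroup. For finite subgroups we prove the price bound for polynomial targets of degree at most $r/3$.

## 2 Relative Price and Mixing

A LoRA layer has weights $\mathbf W_0+A^\top B$ with $A,B\in\mathbb R^{r\times p}$ and $2\le r<p$ (Hu et al., 2021). An orthogonal matrix $g$ acts on $\mathbf w=(A,B)$ by $g\mathbf w=(gA,gB)$ and leaves the network unchanged. For $m$ adapted layers of ranks $r_1,\dots,r_m$, put

$$G=\prod_{\ell=1}^m \mathrm O(r_\ell),\qquad G^\circ=\prod_{\ell=1}^m \mathrm{SO}(r_\ell),\qquad K=\prod_{\ell=1}^m \mathrm{SP}_{r_\ell}.$$

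A *zoo* is a $G$-invariant probability measure $\mu$ on the weights, and a *target* is a function $T\in L^2(\mu)$. Subgroups are always closed, and $h\sim H$ denotes a Haar-distributed element. In any unitary representation, $P_H$ is the orthogonal projection onto the $H$-fixed vectors. The least mean squared error of an $H$-invariant predictor is

$$B_H(T)=\mathbb E_{\mathbf w}\operatorname{Var}_{h\sim H}T(h\mathbf w)=\|T-P_HT\|_{L^2(\mu)}^2$$

(Anonymous, 2026, Theorem 3.3).

**Running example: Adam-level targets.** We call $T$ *Adam-level* if it is $K$-invariant. Examples are the $\ell_q$ gradient norms, their ratios, and the loss after any number of Adam steps (Anonymous, 2026, Theorem 4.3 and Proposition 5.1). No smoothness is assumed.

**Definition 2.1 (Relative price).** For $H\le G$, let

$$\gamma(H)=\inf\frac{B_H(T)}{B_G(T)},$$

where the infimum is over all zoos and all Adam-level targets with $B_G(T)>0$.

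**Definition 2.2 (Mixing coefficient).** For $H\le\mathrm O(r)$, let

$$\kappa(H)=1-\frac1r\,\mathbb E_{h\sim H}\sum_{i,j}h_{ij}^4 .$$

To interpret $\kappa$, pick a random row $i$ of a random $h$ and draw two columns independently with probabilities $h_{ij}^2$. Then $\kappa(H)$ is the probability that the columns differ. It vanishes exactly when $H\le \mathrm{SP}_r$.

## 3 The Price of a Partial Invariance

In this section there is one layer, so $G=\mathrm O(r)$.

**Theorem 3.1 (Mixing determines the price).** *For every $r\ge2$ and every infinite subgroup $H\le \mathrm O(r)$,*

$$\min\Big\{\frac{\kappa(H)}6,\ \frac1{64}\Big\}\ \le\ \gamma(H)\ \le\ \frac{r+2}{r-1}\,\kappa(H).$$

*In particular, $\kappa(H)/64\le\gamma(H)\le4\kappa(H)$.*

The lower bound is the main result. The upper bound comes from a derivative target whose relative price can be computed exactly.

**Proposition 3.2 (The quartic target).** *Let $f$ be a differentiable LoRA model and $T_4(\mathbf w)=\mathbb E_x\|\nabla_{\mathbf w}f(x;\mathbf w)\|_4^4$. For every zoo with $T_4\in L^2(\mu)$ and every $H\le \mathrm O(r)$,*

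$$B_H(T_4)=\frac{r+2}{r-1}\,\kappa(H)\,B_{\mathrm O(r)}(T_4).$$

Thus no Adam-level target has a price ratio more than a constant factor below that of $T_4$. For connected groups the answer has a simpler form. Let $k(H)$ be the codimension in $\mathbb R^r$ of the subspace fixed by $H$.

**Proposition 3.3 (Connected groups).** *If $H$ is connected, then*

$$\frac{k(H)}{4r}\le\kappa(H)\le\frac{4k(H)}r .$$

Up to constants, the relative price of a connected group therefore depends on neither its dimension nor its position relative to the coordinate axes. It depends only on $k(H)/r$.

**Corollary 3.4 (Square-root law).** *Every $H\le\mathrm O(r)$ satisfies*

$$\gamma(H)\ge\frac1{64}\sqrt{\frac{\dim H}{\dim \mathrm O(r)}}.$$

*For $H=\mathrm O(k)$ acting on $k\ge 2$ coordinates, $\gamma(H)\le\sqrt{2\dim H/\dim\mathrm O(r)}$.*

Proofs are in Appendix D. Table 1 gives examples.

*Table 1: Mixing coefficients. The last three rows assume that $r$ is even.*

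| Subgroup $H$ | $\dim H$ | $\kappa(H)$ | Order of $\gamma(H)$ |
|---|---|---|---|
| Rotations of one coordinate plane | $1$ | $\frac1{2r}$ | $1/r$ |
| $\mathrm O(k)$ on $k\ge2$ coordinates | $\binom k2$ | $\frac{k(k-1)}{r(k+2)}$ | $k/r$ |
| Coordinate torus $\mathrm{SO}(2)^{r/2}$ | $r/2$ | $\frac14$ | $1$ |
| Diagonal circle of that torus | $1$ | $\frac14$ | $1$ |
| $\mathrm U(r/2)$ | $r^2/4$ | $\frac{r-1}{r+2}$ | $1$ |

> **Prescription.** On an Adam-level target, judge a connected group by the number of directions it moves. If it moves $k$ of them, every predictor that enforces it has error at least $\frac{k}{64r}B_{\mathrm O(r)}(T)$, even when the group is one-dimensional.

## 4 Arbitrary Targets and Many Layers

The lower bound of Theorem 3.1 follows from a statement about all representations. For $H\le G$, write $H_\ell$ for its projection to layer $\ell$, and set

$$\kappa_*(H)=\min_\ell\kappa(H_\ell),\qquad \delta(H)=\min\Big\{\frac{\kappa_*(H)}6,\ \frac1{64}\Big\}.$$

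**Theorem 4.1 (Uniform gap).** *Suppose that every $H_\ell$ is infinite. Then every vector $v$ in every continuous unitary representation of $G$ satisfies*

$$\frac1{|K|}\sum_{s\in K}\|v-P_{sHs^{-1}}v\|^2\ \ge\ \delta(H)\,\|v-P_{G^\circ}v\|^2 .$$

For an arbitrary target, this says that the price of $H$, averaged over signed relabelings of the components, is at least $\delta(H)B_{G^\circ}(T)$. For an Adam-level target all relabelings have the same price. The proof is in Appendix C.

**Corollary 4.2 (Sharing across layers).** *Under the same hypothesis,*

$$\kappa_*(H)/64\le\delta(H)\le\gamma(H)\le4\kappa_*(H).$$

*If $H$ is connected and no $H_\ell$ fixes a nonzero vector, then every Adam-level target satisfies*

$$\tfrac1{64}B_G(T)\le B_H(T)\le B_G(T).$$

For example, pair up the components in every layer and rotate all pairs by one common angle. This group has dimension one, while $G$ has dimension $\sum_\ell\binom{r_\ell}2$. Their prices agree within a factor of 64 at all even ranks and all depths.

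Exact invariance under $K$ is not essential.

**Corollary 4.3 (Two affordable invariances).** *Under the same hypothesis, every target satisfies*

$$B_G(T)\le\frac2{\delta(H)}\big(B_K(T)+B_H(T)\big).$$

## 5 Random Walks and Finite Subgroups

Kac's walk on $\mathrm{SO}(r)$ repeatedly applies a uniform rotation in a random coordinate plane. For a connected $H\le\mathrm{SO}(r)$, define the *$H$-Kac walk* by the step $shs^{-1}$, with independent $s\sim\mathrm{SP}_r$ and $h\sim H$. A coordinate $\mathrm{SO}(2)$ gives Kac's walk. The coordinate torus gives a parallel version that rotates all pairs of a random matching.

**Corollary 5.1 (Kac walks with an arbitrary subgroup).** *For every connected $H\ne\{I\}$, the spectral gap of the $H$-Kac walk on $L^2(\mathrm{SO}(r))$ lies between $k(H)/(64r)$ and $k(H)/r$.*

The upper value is the gap in the standard representation $\mathbb R^r$. That single representation therefore determines the gap over all representations within a factor of 64.

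Our proof needs $H$ to be infinite only in high degree. The low-degree part applies to every subgroup.

**Theorem 5.2 (All subgroups in low degree).** *Let $H\le\mathrm O(r)$ be finite or infinite. Every Adam-level target that is a polynomial of degree at most $r/3$ satisfies $B_H(T)\ge\frac16\kappa(H)B_{\mathrm O(r)}(T)$.*

Theorem 3.1 itself fails for some finite groups. For $r=2$, the Adam-level target $\operatorname{Re}(A_{11}+\mathrm iA_{21})^8$ is invariant under the dihedral group of order 16. That group has $\kappa>0$ and $\gamma=0$.

## 6 Related Work

**Costs of invariance.** The orbit bias and the LoRA ladder are due to Anonymous (2026). Adam's signed-permutation symmetry is also studied by Singh (2026) and Li et al. (2026). Elesedy & Zaidi (2021) use the projection view of invariance, and Petrache & Trivedi (2023) study the trade-off under misspecified symmetry. Tahmasebi et al. (2026) approximate a group average by a random subset on finite-dimensional function spaces. Our bound concerns a prescribed subgroup and all of $L^2$.

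**Kac's walk and its relatives.** Janvresse (2001) proved a gap of order $1/r$ for Kac's walk on the sphere. The exact value $\frac{r+2}{2r(r-1)}$, on the sphere and on the group, is due to Maslen (2003) and Carlen et al. (2003). Caputo (2008) gave a local-to-global proof. Our quartic test function comes from this literature. For Kac's walk itself our lower bound is $1/(12r)$, which is weaker than the known value. Alon & Puder (2026) treat analogous walks on unitary groups, and Chen et al. (2026) study the mixing of the parallel walk on Stiefel manifolds.

The closest dimension-free result is that of Baer & Haah (2026). They prove a constant gap, uniform over representations, for random Pauli rotations and their orthogonal analogue. Dong & Fan (2026) compute those gaps exactly. The Pauli walks use Clifford conjugates and are not instances of our theorem. Their analysis, like the local-to-global analysis of Kac's walk, uses the fact that two generators either commute or generate a copy of $\mathfrak{so}(3)$. Conjugates of a general subgroup have no such structure. We know of no earlier bound of the right order that is uniform over subgroups.

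**Sources of the method.** Haah et al. (2024) bound the projection onto the kernel of a generator by combining the Casimir operator with the operator norm of the generator. This gives a gap that decays with the degree. Our final step replaces the operator norm by a fourth moment, as in the Paley–Zygmund inequality. Our moment expansion is a noncommutative version of the usual one for quadratic Rademacher chaos (Bonami, 1970). Deriving gaps from drift inequalities is standard for Markov processes (Bakry et al., 2008). The new step is to use drift to bound the kurtosis of an extremal eigenvector independently of the rank and the representation.

## 7 Conclusion

On Adam-level targets, the least relative price of an infinite subgroup of rotations is determined, up to an absolute constant, by a fourth moment of its entries. For connected groups this amounts to counting the directions that the group moves. Lowering the dimension of the group, or tying it across layers, saves at most a constant factor as long as it still moves a fixed proportion of the directions in every layer.

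## A Limitations and Future Work

We assume a rotation-invariant zoo. On a zoo whose training procedure fixes the gauge, invariance may cost less or nothing.

The constants 6 and 64 are not optimized, and we do not determine for which $H$ the quartic target is exactly extremal.

We do not settle finite subgroups beyond degree $r/3$. A positive answer in large rank would give a spectral gap for $\mathrm{SP}_r$ together with any reflection outside it. The general theorem of Benoist & de Saxcé (2016) requires algebraic entries and does not give uniform constants.

## B Notation and Standing Conventions

Representations are complex and unitary. For $x,y\in\mathbb R^r$, put $x\wedge y=xy^\top-yx^\top$. An *edge* is a pair $e=\{i<j\}$, and there are $N=\binom r2$ edges. Two distinct edges are *adjacent* if they share an index and *disjoint* otherwise. For a real skew-symmetric matrix $X$, put $|X|^2=\sum_eX_e^2$.

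In a representation $\pi$ of $\mathrm O(r)$, define the Hermitian operators

$$L(X)=-\mathrm i\,d\pi(X),\qquad L_{ij}=L(e_i\wedge e_j)=-L_{ji}.$$

They satisfy $\pi(g)^*L(X)\pi(g)=L(g^\top Xg)$. Operators of disjoint edges commute, and for distinct $i,j,l$,

$$[L_{ij},L_{jl}]=-\mathrm iL_{il}. \tag{1}$$

We use the following classical facts (Goodman & Wallach, 2009).

- Every irreducible representation of $\mathrm O(r)$ is $V_\nu$ or $V_\nu\otimes\det$, for a partition $\nu$ with at most $r/2$ parts. We call $d=|\nu|$ its *degree*.
- $V_\nu$ embeds in the traceless tensors of $(\mathbb C^r)^{\otimes d}$, those killed by the contraction of any two slots. Every constituent of $(\mathbb C^r)^{\otimes n}$ has degree at most $n$.
- On both representations, the Casimir operator $\sum_eL_e^2$ is the scalar $\Omega=\sum_j\nu_j(\nu_j+r-2j)$.

Put $\sigma^2=\Omega/N$. If $\nu$ has $n\ge1$ parts, Chebyshev's sum inequality gives

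$$\Omega\ge\sum_{j\le n}\nu_j(r+1-2j)\ge d(r-n)\ge dr/2.$$

Hence

$$\sigma^2\ge d/(r-1). \tag{2}$$

Averaging over conjugation by diagonal sign matrices kills $L_e$, and it kills $L_eL_f$ for $e\ne f$. Permutations act transitively on edges. In an irreducible representation it follows that, for $s\sim\mathrm{SP}_r$,

$$\mathbb E_s\,\pi(s)^*L(X)\pi(s)=0,\qquad \mathbb E_s\,\pi(s)^*L(X)^2\pi(s)=\sigma^2|X|^2I. \tag{3}$$

## C Proof of the Uniform Gap

### C.1 The drift inequality

Let $g=shs^{-1}$, with independent $s\sim K$ and $h\sim H$, and put

$$M=\mathbb E\,\pi(g)=\mathbb E_s\,P_{sHs^{-1}}.$$

Then $0\preceq M\preceq I$, and $M$ commutes with $\pi(K)$. Unitary representations of $G$ are direct sums of irreducible ones. It therefore suffices to take an irreducible $\pi=\pi_1\otimes\dots\otimes\pi_m$ that is nontrivial on $G^\circ$, and to show that the largest eigenvalue $\lambda$ of $M$ satisfies $1-\lambda\ge\delta(H)$. Write

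$$\eta=1-\lambda^2.$$

If $Mv=\lambda v$ and $V\succeq0$, convexity of the quadratic form of $V$ gives

$$\lambda^2\langle v,Vv\rangle\le\mathbb E\,\langle\pi(g)v,V\pi(g)v\rangle. \tag{4}$$

In Sections C.2–C.4 we fix a layer $\ell$. We write $r=r_\ell$ and $\kappa=\kappa(H_\ell)$, and let $d$ be the degree of $\pi_\ell$. Matrix entries of $g$ and the operators $L$ refer to this layer. The law of $g$ is invariant under conjugation by $K$, and $g$ is orthogonal. Hence, for $j\ne j'$,

$$\mathbb E\sum_ig_{ij}^4=1-\kappa,\qquad \mathbb E\sum_ig_{ij}^2g_{ij'}^2=\frac{\kappa}{r-1}. \tag{5}$$

The same identities hold with rows and columns exchanged. We do not use that $H_\ell$ is infinite until Section C.5.

### C.2 Low degree

**Lemma C.1.** *If $1\le d\le r/3$, then $\eta\ge\kappa/3$.*

*Proof.* Realize $\pi_\ell$, up to a factor $\det$, on traceless tensors of order $d$. The other layers form a further tensor factor, on which the operators $V$ below act as the identity. Inequality (4) holds for positive semidefinite operators on this ambient space. The factor $\det$ and the action on the other layers cancel on its right side.

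The diagonal sign matrices of layer $\ell$ commute with each other and with $M$. Choose a unit vector $v$ with $Mv=\lambda v$ that is a joint eigenvector of them. Expand $v$ along the basis tensors $e_{i_1}\otimes\dots\otimes e_{i_d}$. The set $J$ of indices that occur an odd number of times is then the same in every nonzero term.

*Case 1: $J\neq\emptyset$.* Fix $i\in J$, and let $V$ be the sum over the $d$ slots of $e_ie_i^\top$ acting in that slot. This operator counts the occurrences of $i$, so $n:=\langle v,Vv\rangle\ge1$.

By conjugation invariance, the matrix $\mathbb E\,g^\top e_ie_i^\top g$ is diagonal. Its $i$-th diagonal entry is $\beta=\frac1r\mathbb E\sum_jg_{jj}^2$, and the others equal $(1-\beta)/(r-1)$. So (4) reads

$$\lambda^2n\le\beta n+\frac{1-\beta}{r-1}(d-n).$$

The inequality $g_{jj}^4\ge2g_{jj}^2-1$ gives $\kappa\le2(1-\beta)$. Dividing by $n\ge1$, we obtain

$$\eta\ge(1-\beta)\Big(1-\frac{d-1}{r-1}\Big)\ge\frac\kappa2\cdot\frac23.$$

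*Case 2: $J=\emptyset$.* Let $\Delta=\sum_ie_ie_i^\top\otimes e_ie_i^\top$, and let $V$ be the sum of $\Delta$ over the $d(d-1)$ ordered pairs of distinct slots. On a basis tensor with index multiplicities $n_i$, the operator $V$ acts as $\sum_in_i(n_i-1)$. All multiplicities in $v$ are even, so $n:=\langle v,Vv\rangle\ge d$.

The entries of $(g\otimes g)^\top\Delta(g\otimes g)$ are $\sum_ig_{ij_1}g_{ij_2}g_{ij_3}g_{ij_4}$. Their means vanish unless $j_1,\dots,j_4$ pair up, and otherwise they are given by (5). Therefore

$$\mathbb E\,(g\otimes g)^\top\Delta(g\otimes g)=\Big(1-\frac{r+2}{r-1}\kappa\Big)\Delta+\frac\kappa{r-1}(I+F+C),$$

where $F$ swaps the two slots and $C=\sum_{i,j}(e_i\otimes e_i)(e_j\otimes e_j)^\top$. We have $F\preceq I$, and $C$ kills traceless tensors. So (4) gives

$$\lambda^2n\le\Big(1-\frac{r+2}{r-1}\kappa\Big)n+\frac{2\kappa\,d(d-1)}{r-1}.$$

Dividing by $n\ge d$ yields $\eta\ge\kappa\,\frac{r+4-2d}{r-1}\ge\kappa/3$. $\square$

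### C.3 Fourth moments

Fix a unit vector $v$ with $Mv=\lambda v$, and define

$$\omega(Y)=\mathbb E_{s\sim K}\langle\pi(s)v,Y\pi(s)v\rangle.$$

This functional is positive, so it satisfies the Cauchy–Schwarz inequality $|\omega(Y^*Z)|^2\le\omega(Y^*Y)\,\omega(Z^*Z)$. Each $\pi(s)v$ is again a top eigenvector of $M$. Hence

$$\omega(P_H)=\lambda,\qquad \lambda^2\omega(V)\le\mathbb E\,\omega\big(\pi(g)^*V\pi(g)\big)\quad\text{for }V\succeq0. \tag{6}$$

The value of $\omega$ on a product of operators $L_{ij}$ is unchanged when the indices are relabeled. It is zero unless every index occurs an even number of times. In particular $\omega(L_e^2)=\sigma^2$. For $r\ge4$, define the nonnegative numbers

$$a=\omega(L_{12}^4),\qquad b=\omega(L_{12}L_{13}^2L_{12}),\qquad c=\omega(L_{12}^2L_{34}^2).$$

**Lemma C.2.** *Let $r\ge4$.*

*(i) $a+2(r-2)b+\binom{r-2}2c=N\sigma^4$.*

*(ii) For adjacent edges $e,f$, we have $\operatorname{Re}\omega(L_e^2L_f^2)=b$. Every ordering of the product of $L_e,L_e,L_f,L_f$ has $\operatorname{Re}\omega\le b$.*

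*(iii) For the four edges of a 4-cycle, each of the 24 orderings of their product has $|\omega|\le c+\sigma^2$. The 24 absolute values sum to at most $24c+12\sigma^2$.*

*(iv) If $|X|=1$ and $q(X)=\sum_eX_e^4$, then*

$$\omega(L(X)^4)\le a\,q(X)+\max\{3b,\ 15c+6\sigma^2\}\,(1-q(X)).$$

*Proof.* (i) Apply $\omega$ to the identity $\sum_fL_{12}L_f^2L_{12}=\Omega L_{12}^2$.

(ii) By (1),

$$L_{12}^2L_{13}^2+L_{13}^2L_{12}^2-2L_{12}L_{13}^2L_{12}=[L_{12},[L_{12},L_{13}^2]]=2L_{13}^2-2L_{23}^2.$$

The functional $\omega$ vanishes on the right side, which proves the first claim. The orderings $effe$ and $feef$ have value $b$ by relabeling. The orderings $efef$ and $fefe$ have modulus at most $b$ by Cauchy–Schwarz.

(iii) First consider a triangle, and put $t=\omega(L_{12}L_{23}L_{31})$. Exchanging the labels 1 and 3 gives $t=-\omega(L_{23}L_{12}L_{31})$. Thus

$$2t=\omega([L_{12},L_{23}]L_{31})=\mathrm i\sigma^2.$$

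By relabeling, every ordering of the edges of a triangle has $|\omega|=\sigma^2/2$.

A 4-cycle consists of two pairs of disjoint edges, $\{e,e'\}$ and $\{f,f'\}$. Cauchy–Schwarz gives $|\omega(L_eL_{e'}L_fL_{f'})|\le c$, and likewise for all eight orderings that keep each pair together. Eight further orderings reach this form after one exchange of neighboring factors, and the last eight reach it after two.

Each exchange involves two adjacent edges. By (1), their commutator is $\pm\mathrm i$ times the operator of a diagonal of the cycle, and this diagonal forms a triangle with the other two edges. Each exchange therefore changes $\omega$ by a term of modulus $\sigma^2/2$. Both bounds follow.

(iv) Expand $L(X)^4$. The terms that survive under $\omega$ are one edge taken four times, two edges taken twice each, and 4-cycles.

The first kind contributes $a\,q(X)$. An unordered pair $\{e,f\}$ contributes at most $6bX_e^2X_f^2$ if its edges are adjacent, and $6cX_e^2X_f^2$ if they are disjoint. By (iii), a 4-cycle contributes at most

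$$(24c+12\sigma^2)\,|X_eX_{e'}X_fX_{f'}|\le(12c+6\sigma^2)\big(X_e^2X_{e'}^2+X_f^2X_{f'}^2\big).$$

Each disjoint pair lies in two 4-cycles, so its total coefficient is at most $30c+12\sigma^2$. Finally, the sum of $X_e^2X_f^2$ over unordered pairs of distinct edges is $(1-q(X))/2$. $\square$

### C.4 High degree

**Lemma C.3 (Bounded kurtosis).** *If $d>r/3$ and $\eta<\kappa/3$, then $\omega(L(X)^4)\le64\sigma^4|X|^4$ for every $X$.*

*Proof.* Normalize $|X|=1$. Cauchy–Schwarz gives $\|L(X)\|^2\le\Omega$, so (3) implies $\omega(L(X)^4)\le N\sigma^4$. This settles $r\le11$, where $N\le55$.

Assume $r\ge12$. By (2) we have $\sigma^2\le3\sigma^4$. We bound $c$, $b$ and $a$ in turn.

*Step 1: disjoint edges.* Lemma C.2(i) gives

$$c\le\frac{r(r-1)}{(r-2)(r-3)}\,\sigma^4\le\frac32\sigma^4.$$

*Step 2: adjacent edges.* For $x\in\mathbb R^r$, put $S(x)=\sum_jL(x\wedge e_j)^2$. The sum does not depend on the choice of orthonormal basis $(e_j)$, so $\pi(g)^*S(x)\pi(g)=S(g^\top x)$. The quartic form $\omega(S(x)^2)$ is invariant under signed permutations. It therefore has the form

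$$\omega(S(x)^2)=\psi_0\sum_ix_i^4+\psi_1\sum_{i\ne j}x_i^2x_j^2.$$

Apply (6) to $V=S(e_1)^2$ and use (5). This gives $\lambda^2\psi_0\le(1-\kappa)\psi_0+\kappa\psi_1$, that is, $(\kappa-\eta)\psi_0\le\kappa\psi_1$. Since $\psi_0\ge0$ and $\eta<\kappa/3$,

$$\psi_0\le\tfrac32\psi_1. \tag{7}$$

By Lemma C.2(ii),

$$\psi_0=(r-1)a+(r-1)(r-2)b. \tag{8}$$

To compute $\psi_1$, write $S(x_1e_1+x_2e_2)=x_1^2S(e_1)+x_2^2S(e_2)+x_1x_2R$, where

$$R=\sum_{j\ge3}(L_{1j}L_{2j}+L_{2j}L_{1j}).$$

Comparing coefficients of $x_1^2x_2^2$ gives $\psi_1=\operatorname{Re}\omega(S(e_1)S(e_2))+\frac12\omega(R^2)$. Counting equal, adjacent and disjoint pairs of edges,

$$\operatorname{Re}\omega(S(e_1)S(e_2))=a+3(r-2)b+(r-2)(r-3)c.$$

In $R^2$, the terms with equal summation indices are covered by Lemma C.2(ii), and the others by Lemma C.2(iii). Hence

$$\tfrac12\omega(R^2)\le2(r-2)b+2(r-2)(r-3)(c+\sigma^2).$$

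Adding these and comparing with six times the identity in Lemma C.2(i),

$$\begin{aligned}\psi_1&\le6N\sigma^4+2(r-2)(r-3)\sigma^2\\&\le\big[3r(r-1)+6(r-2)(r-3)\big]\sigma^4\le9(r-1)(r-2)\sigma^4.\end{aligned}$$

With (7) and (8), this gives $b\le\frac{27}2\sigma^4$. Both $3b$ and $15c+6\sigma^2$ are thus at most $\frac{81}2\sigma^4$, and Lemma C.2(iv) becomes

$$\omega(L(X)^4)\le a\,q(X)+\tfrac{81}2\sigma^4(1-q(X))\qquad\text{whenever }|X|=1. \tag{9}$$

*Step 3: a single edge.* Let $x,y$ be the first two rows of $g$. Then $\pi(g)^*L_{12}\pi(g)=L(x\wedge y)$ and $|x\wedge y|=1$. Row $i$ of $x\wedge y$ has squared norm $x_i^2+y_i^2$, so

$$q(x\wedge y)\le\tfrac12\sum_i(x_i^2+y_i^2)^2.$$

Put $u=1-\mathbb E\,q(x\wedge y)$. By (5),

$$u\ge\kappa-\frac\kappa{r-1}\ge\frac{10}{11}\kappa>0.$$

Apply (6) to $V=L_{12}^4$ and use (9). This gives $\lambda^2a\le(1-u)a+\frac{81}2\sigma^4u$, that is, $(u-\eta)a\le\frac{81}2\sigma^4u$. Since $\eta<\kappa/3\le\frac{11}{30}u$,

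$$a\le\frac{30}{19}\cdot\frac{81}2\,\sigma^4<64\sigma^4.$$

Substituting this into (9) proves the lemma. $\square$

### C.5 Proof of Theorem 4.1

If $1-\lambda\ge\kappa_*(H)/6$, we are done. Otherwise $\eta\le2(1-\lambda)<\kappa(H_\ell)/3$ for every $\ell$. By Lemma C.1, each $\pi_\ell$ then has degree zero or degree greater than $r_\ell/3$.

Some layer has positive degree, because $\pi$ is nontrivial on $G^\circ$. The projection of $H$ to that layer is an infinite compact Lie group, and its Lie algebra is the image of that of $H$. So the Lie algebra of $H$ contains an element $(X_1,\dots,X_m)$ whose component in that layer is nonzero.

Let $Z_\ell=L(X_\ell)$, acting in layer $\ell$. Put $Z=\sum_\ell Z_\ell$ and $z_\ell=\sigma_\ell^2|X_\ell|^2$, so that $\sum_\ell z_\ell>0$. Layers of degree zero have $Z_\ell=0$. In the others, Lemma C.3 gives $\omega(Z_\ell^4)\le64z_\ell^2$.

The operators $Z_\ell$ commute, and $\omega$ is invariant under the signed permutations of each layer separately. By (3), $\omega$ vanishes on any monomial in which some $Z_\ell$ appears exactly once, and $\omega(Z_\ell^2Z_{\ell'}^2)=z_\ell z_{\ell'}$ for $\ell\neq\ell'$. Consequently $\omega(Z^2)=\sum_\ell z_\ell$, and

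$$\omega(Z^4)=\sum_\ell\omega(Z_\ell^4)+3\sum_{\ell\ne\ell'}z_\ell z_{\ell'}\le64\,\omega(Z^2)^2.$$

The Hermitian operator $Z$ annihilates all $H$-fixed vectors, so $P_HZ=0$. Cauchy–Schwarz and (6) now give

$$\omega(Z^2)^2=\omega\big((I-P_H)Z^2\big)^2\le\omega(I-P_H)\,\omega(Z^4)\le64(1-\lambda)\,\omega(Z^2)^2.$$

Hence $1-\lambda\ge1/64$. $\square$

## D Proofs for Section 3

**Proof of Proposition 3.2.** Under $g\in\mathrm O(r)$, each column $z$ of $\nabla_Af$ and $\nabla_Bf$ becomes $gz$. Let $\tau=\sum_ie_i^{\otimes4}$ and $\Theta(\mathbf w)=\mathbb E_x\sum_zz^{\otimes4}$. Then $T_4=\langle\tau,\Theta\rangle$ and $\Theta(g\mathbf w)=g^{\otimes4}\Theta(\mathbf w)$. The map $\xi\mapsto\langle\xi,\Theta\rangle$ is thus equivariant from the span of the orbit of $\tau$ into $L^2(\mu)$.

Contracting two slots of $\tau$ gives the invariant matrix $I$, so $\tau-P_H\tau$ is traceless for every $H$. Traceless symmetric 4-tensors form an irreducible representation of $\mathrm O(r)$. By Schur's lemma, the map is a multiple of an isometry on them. Hence there is a constant $C$, independent of $H$, such that

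$$B_H(T_4)=C\|\tau-P_H\tau\|^2=C\Big(r-\mathbb E\sum_{i,j}h_{ij}^4\Big)=Cr\,\kappa(H).$$

A uniformly random unit vector has $\mathbb E\|x\|_4^4=3/(r+2)$, so $\kappa(\mathrm O(r))=(r-1)/(r+2)$. The claim follows. $\square$

**Proof of Theorem 3.1.** If $T$ is $K$-invariant, then $B_{sHs^{-1}}(T)=B_H(T)$ for all $s\in K$. Also $P_{G^\circ}T=P_GT$, because $G=G^\circ K$. Theorem 4.1, applied to $L^2(\mu)$, therefore gives the lower bound.

For the upper bound, take a standard Gaussian zoo and $f=\operatorname{tr}(\mathbf W_0+A^\top B)$. Then $T_4=\|A\|_4^4+\|B\|_4^4$. This target is Adam-level, continuous and not rotation-invariant, so $B_G(T_4)>0$. Proposition 3.2 gives its price ratio. $\square$

**Proof of Proposition 3.3.** In the standard representation, $\mathbb E\,h=P_H$ has trace $r-k(H)$. The inequality $h_{ii}^4\ge4h_{ii}-3$ gives the upper bound.

For the lower bound, let $p_i=1-\mathbb E\,h_{ii}\in[0,1]$, so that $\sum_ip_i=k(H)$. Fix $i$. Since $H$ is connected, $h_{ii}$ takes every value in $[1-p_i,1]$. Choose $h_0\in H$ such that the angle $\varphi$ between $e_i$ and $h_0e_i$ lies in $[0,\pi/4]$ and satisfies $\sin^2\varphi=p_i/2$.

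For a unit vector $x$, let $\vartheta(x)$ be its angular distance to the set $\{\pm e_j\}$. The bounds $\|x\|_4^4\le\cos^4\vartheta+\sin^4\vartheta$ and $\|x\|_4^4\le\cos^2\vartheta$ give

$$1-\|x\|_4^4\ge\tfrac12\sin^2\big(2\min\{\vartheta(x),\pi/4\}\big).$$

The vectors $x=he_i$ and $x'=hh_0e_i$ are at angle $\varphi$. Distinct points of $\{\pm e_j\}$ are at angle at least $\pi/2$. The triangle inequality therefore gives

$$\vartheta(x)+\vartheta(x')\ge\min\{\varphi,\pi/2-\varphi\}=\varphi.$$

Pick $t\in[0,\vartheta(x)]$ and $t'\in[0,\vartheta(x')]$ with $t+t'=\varphi$. Then

$$2-\|x\|_4^4-\|x'\|_4^4\ge\frac{\sin^22t+\sin^22t'}2=\frac{1-\cos2\varphi\,\cos(2t-2t')}2\ge\sin^2\varphi.$$

The vectors $x$ and $x'$ have the same law, so $\mathbb E(1-\|he_i\|_4^4)\ge p_i/4$. Summing over $i$ gives $r\kappa(H)\ge k(H)/4$. $\square$

**Proof of Corollary 3.4.** We may assume $\dim H>0$. Let $H^\circ$ be the identity component of $H$, and put $k=k(H^\circ)$. By monotonicity, Theorem 3.1 and Proposition 3.3,

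$$\gamma(H)\ge\gamma(H^\circ)\ge\min\Big\{\frac k{24r},\frac1{64}\Big\}\ge\frac k{64r}.$$

The group $H^\circ$ embeds in $\mathrm{SO}(k)$, so $\dim H/\dim\mathrm O(r)\le k^2/r^2$. This proves the first claim.

For $H=\mathrm O(k)$ we have $\kappa(H)=\frac kr\cdot\frac{k-1}{k+2}$, so Theorem 3.1 gives $\gamma(H)\le k/r$. The second claim follows from $\dim H/\dim\mathrm O(r)\ge k^2/(2r^2)$. $\square$

## E Proofs for Sections 4 and 5

**Proof of Corollary 4.2.** The lower bound follows from Theorem 4.1 as in the proof of Theorem 3.1. For the upper bound, use the target $\|A_\ell\|_4^4+\|B_\ell\|_4^4$ in a layer that attains $\kappa_*(H)$. Haar measure on $H$ projects to Haar measure on $H_\ell$, so Proposition 3.2 applies. Under the last hypothesis, Proposition 3.3 gives $\kappa_*(H)\ge1/4$, and hence $\delta(H)=1/64$. $\square$

**Proof of Corollary 4.3.** Work on the orthogonal complement of the $G$-invariant functions. There, the bound for Adam-level targets says that $\|P_HP_K\|^2\le1-\delta(H)$. Any two orthogonal projections satisfy $\|P+Q\|\le1+\|PQ\|$. Therefore

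$$2I-P_H-P_K\succeq\Big(1-\sqrt{1-\delta(H)}\Big)I\succeq\tfrac12\delta(H)\,I.$$

Evaluate both sides on $T-P_GT$. $\square$

**Proof of Corollary 5.1.** The transition operator of the walk is the positive semidefinite operator $M$. Extend a mean-zero function on $\mathrm{SO}(r)$ by zero to $\mathrm O(r)$, and apply Theorem 4.1 to the regular representation. With Proposition 3.3, this gives a gap of at least $k(H)/(64r)$.

In the standard representation, averaging $P_H$ over signed permutations gives $M=(1-k(H)/r)I$. Its matrix coefficients are mean-zero eigenfunctions of the walk, which proves the upper bound. $\square$

**Proof of Theorem 5.2.** The rotations of $T$ span a finite-dimensional subrepresentation of $L^2(\mu)$ whose irreducible constituents have degree at most $r/3$. Lemma C.1 holds for every subgroup $H$. On each constituent of positive degree it gives $1-\lambda\ge\eta/2\ge\kappa(H)/6$. The constituents of degree zero are fixed by $\mathrm{SO}(r)$. Since $T$ is $K$-invariant,

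$$B_H(T)=\langle T,(I-M)T\rangle\ge\tfrac16\kappa(H)\,\|T-P_{\mathrm{SO}(r)}T\|^2=\tfrac16\kappa(H)\,B_{\mathrm O(r)}(T).\qquad\square$$
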